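# Identifiability from two moments in cryo-EM without a band limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-particle cryo-electron microscopy (cryo-EM) seeks a 3-D volume from noisy tomographic projections at random, unobserved orientations. We study the low-order moments of a single dataset when the orientation density is unknown and the volume is compactly supported but not band-limited. We assume that densities are bounded above and below, and that the true volume is *complete*: its Fourier shells span a dense subspace of $H^{-1/2}(S^2)$. Completeness holds almost surely in a Gaussian Wilson model of a molecule.

For a real-analytic density, two moments determine the volume and the density, up to rotation and reflection, if and only if the mean image is not circularly symmetric and the symmetry group of the density has order at most two. The usual experiment, with uniform in-plane rotations, fails the first condition. There we prove that, for a generic analytic viewing density, two moments leave exactly two candidates: the volume and an explicit twin. Three moments always suffice. Over a compact class of volumes, the usual experiment thus generically yields the volume up to its twin from $\omega(\sigma^4)$ images at noise level $\sigma$, while separating the two requires $\omega(\sigma^6)$. The results concern identifiability and consistency, not running time.

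## I. Introduction

Let $f$ be a *volume*, that is, a real square-integrable function supported in the unit ball of $\mathbb R^3$. An orientation is an orthonormal frame $R=(r_1,r_2)$, identified with the rotation $(r_1,r_2,r_1\times r_2)$. We wish to estimate $f$ from the images

$$
y_i=\Pi_{R_i}f+\sigma W_i,\quad i=1,\dots,n,\qquad
(\Pi_Rf)(x)=\int_{\mathbb R} f(x_1r_1+x_2r_2+s\,r_1\times r_2)\,ds. \tag{I.1}
$$

Here the $W_i$ are independent Gaussian white noises on the unit disk, and $\sigma\ge1$ is known. The $R_i$ are drawn independently from an unknown density $\rho$. Throughout, **a density is bounded above and below by positive constants**, and the uniform measures on frames, spheres and circles have mass one.

For $Q\in\mathsf O(3)$, the pairs $(f,\rho)$ and $(f\circ Q,\rho\circ Q)$ produce the same data, where $QR=(Qr_1,Qr_2)$. We call such pairs *equivalent*. The moments are

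$$M_j=\mathbb E_\rho\big[(\Pi_Rf)^{\otimes j}\big].$$

We say that $d$ moments *determine* $(f,\rho)$ if every pair with the same $M_1,\dots,M_d$ is equivalent to it. At high noise, the least such $d$ sets the sample complexity at $\sigma^{2d}$ [10], [11].

Our starting point is the work of Drozatz, Bendory and Sharon [1]. They recover band-limited signals and images from two moments under non-uniform in-plane rotations, and call for comparable guarantees in cryo-EM. Their spectral algorithm normalizes the second moment into a unitary conjugate of a Toeplitz matrix, and it is exact when that matrix is circulant. A Toeplitz matrix is a truncated multiplication operator, which suggests removing the band limit altogether. We show that the second moment of (I.1) then gives a family of operators on the sphere, up to an unknown orthogonal map. We identify this map from the geometry of the family.

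**Contribution.** For cyclic shifts, two moments determine a signal with non-vanishing Fourier transform exactly when the shift distribution is aperiodic [2]. For cryo-EM, less is known. Under uniform orientations, two moments leave an orthogonal matrix undetermined in each degree [3]. For an unknown non-uniform distribution, numerical rank tests indicate finitely many solutions at particular band limits [4]. Global uniqueness from two moments has been proved for a known distribution [4], without the projection [5], with an additional uniformly oriented dataset [6], and for sparse volumes [7]. For uniform orientations, three moments suffice in a spherical-shell model [8]. All these models are finite-dimensional.

For complete volumes (Section II), we prove the following.

1. In a single dataset with uniform in-plane rotations and a generic analytic viewing density, two moments determine the density and leave exactly two volumes (Theorem III.3).
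2. For every analytic density, an explicit necessary and sufficient condition decides whether two moments determine the pair (Theorem III.2). This is a cryo-EM counterpart of the criterion in [2].
3. For every density, three moments determine the pair (Theorem III.1).

In each case the competing volume and density are arbitrary. A volume of finite angular bandwidth is never complete, so these theorems do not contain the finite-dimensional ones. Section IV derives the sample complexity, and Section V discusses what remains open.

## II. Complete volumes

Let $H_l$ be the spherical harmonics of degree $l$, and let $g_l$ be the component of $g$ in $H_l$. Let $\mathcal P$ be the algebra of real polynomials on $S^2$. The homogeneous polynomials of degree $l$ form the subspace $\mathcal P_l=H_l\oplus H_{l-2}\oplus\cdots$. The space $\mathcal H=H^{-1/2}(S^2)$ is the completion of $\mathcal P$ in the norm

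$$
\|g\|_-^2=\sum_{l\ge0}\frac{\|g_l\|_2^2}{2l+1}=\iint\frac{g(u)\overline{g(v)}}{|u-v|}\,du\,dv. \tag{II.1}
$$

**Definition II.1.** The *shells* of $f$ are the functions $u\mapsto\operatorname{Re}\hat f(ku)$ and $u\mapsto\operatorname{Im}\hat f(ku)$ on $S^2$, for $k>0$. The volume is *complete* if its shells span a dense subspace of $\mathcal H$.

Completeness plays the role of the non-vanishing assumption of [1], [2] and of the radial rank conditions used in finite dimensions; see [4], [6] and the discussion in [8].

### A. Random molecules are complete

In Wilson's model, atoms of a fixed shape are placed at random within an envelope [9]. We use its Gaussian version, with atom shape $\psi$ and envelope $\chi^2$.

**Proposition II.2.** *Let $\psi,\chi$ be smooth real functions supported in the ball of radius $1/2$, with $\psi$ radial and nonzero and $\chi(0)\neq0$. Let $\mu\in L^2(\mathbb R^3)$, and let $\zeta$ be white noise on $\mathbb R^3$. Then $f=\psi*\big(\chi(\mu+\zeta)\big)$ is almost surely complete.*

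The proof is in Appendix A. Up to frequency $k$, such a volume has roughly $k$ independent shells and $k^2$ angular modes, so the choice of norm matters. The proof rests on the divergence of $\int dk/k$, which occurs exactly at the exponent $-1/2$. The same exponent governs integration over great circles [13], and this makes it the norm that the moments measure.

### B. From moments to an operator

Write $u_\varphi=r_1\cos\varphi+r_2\sin\varphi$. Let $w_\varphi$ be the density of $u_\varphi$ on $S^2$, and put $w=w_0$. Primes refer to a second pair $(f',\rho')$.

**Lemma II.3.** *Let $f$ be complete, let $d\in\{2,3\}$, and suppose that $(f',\rho')$ has the same first $d$ moments as $(f,\rho)$. Then there is a bounded operator $U$ on $\mathcal H$ that sends each shell of $f$ to the corresponding shell of $f'$, maps each $\mathcal P_l$ onto itself, and satisfies*

$$
\mathbb E_{\rho'}\prod_{i=1}^j(Ug_i)(u_{\varphi_i})=\mathbb E_\rho\prod_{i=1}^j g_i(u_{\varphi_i}) \tag{II.2}
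$$

*for all $j\le d$, all $g_i\in\mathcal P$ and all angles $\varphi_i$. If $U$ is multiplicative on $\mathcal P$, the two pairs are equivalent.*

The lemma is proved in Appendix B. The case $j=1$ gives $U1=1$. The case $j=2$ shows that $U|_{\mathcal P}$ extends to an orthogonal map of $L^2(w)$ onto $L^2(w')$.

## III. Recovery from the moments

### A. Three moments

**Theorem III.1.** *For every complete volume $f$ and every density $\rho$, three moments determine $(f,\rho)$.*

*Proof.* For $g,h,p\in\mathcal P$, apply (II.2) with all angles zero, first with $j=2$ and then with $j=3$:

$$\int U(gh)\,Up\;w'=\int ghp\;w=\int Ug\,Uh\,Up\;w'.$$

Since $U\mathcal P=\mathcal P$, we get $U(gh)=Ug\,Uh$, and Lemma II.3 applies. ∎

### B. Two moments: an exact criterion

Let $\operatorname{Sym}\rho=\{Q\in\mathsf O(3):\rho\circ Q=\rho\}$.

**Theorem III.2.** *Let $f$ be complete and let $\rho$ be real-analytic. Two moments determine $(f,\rho)$ if and only if both of the following hold:*

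1. *the mean image $M_1$ is not circularly symmetric;*
2. *$\operatorname{Sym}\rho$ has at most two elements.*

The proof is in Appendix C. It also shows that the first condition depends only on $\rho$: it says that $w_\varphi$ varies with $\varphi$. Analytic densities include all positive band-limited densities and all finite von Mises–Fisher mixtures.

### C. Two moments: uniform in-plane rotations

In the usual experiment, $\rho(R)=\nu(r_1\times r_2)$ for a *viewing density* $\nu$ on $S^2$. The mean image is then the projection of a radial volume $f_0$. Define

$$
\hat f_0(\xi)=\int\hat f(|\xi|u)\,w(u)\,du,\qquad f^\dagger=2f_0-f. \tag{III.1}
$$

The images of the *twin* $f^\dagger$ are those of $f$ reflected about their mean, so two moments cannot separate $f$ from $f^\dagger$. Generically, nothing else is lost.

**Theorem III.3.** *Let $\mathcal E$ be a finite-dimensional space of real-analytic functions on $S^2$ that contains the polynomials of degree at most $12$. For Lebesgue-almost every density $\nu\in\mathcal E$, the following holds with $\rho(R)=\nu(r_1\times r_2)$ and every complete $f$.*

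*A pair has the same first two moments as $(f,\rho)$ if and only if it is equivalent to $(f,\rho)$ or to $(f^\dagger,\rho)$. These two pairs are not equivalent.*

The proof is in Appendix D. The competing density is not assumed to be smooth or in-plane uniform. Outside the support of $f$, the twin equals the radial function $2f_0$, so prior knowledge of an empty solvent region may rule it out.

## IV. Sample complexity

Fix a compact set $\mathcal K$ of volumes in $L^2$ and a number $\lambda>1$. Let $\Theta$ consist of the pairs with $f\in\mathcal K$ and $\lambda^{-1}\le\rho\le\lambda$. The *moment estimator of order $d$* fits the first $d$ debiased empirical moments over $\Theta$, in the norm specified in Appendix E. Consistency means convergence in probability, in $L^2$, up to $\mathsf O(3)$.

**Corollary IV.1.** *Let $(f,\rho)\in\Theta$ with $f$ complete.*

1. *If $n/\sigma^6\to\infty$, the estimator of order three is consistent.*
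2. *If $n/\sigma^4\to\infty$, the estimator of order two is consistent when $\rho$ is analytic and both conditions of Theorem III.2 hold. In the setting of Theorem III.3, it is consistent up to the twin.*
3. *If $n=O(\sigma^4)$, there is a volume $f'$ such that no estimator is consistent at both $(f,\rho)$ and $(f',\rho)$. If $\rho$ is analytic and a condition of Theorem III.2 fails, the same holds for $n=O(\sigma^6)$. For uniform in-plane rotations one may take $f'=f^\dagger$.*

The non-uniform in-plane rotations assumed in [1] arise when the specimen is tilted, as in [12]. Let $\nu$ be the density of the ice normal in the frame of the molecule, and let the rotation about that normal be uniform. A tilt by an angle $\alpha$ gives

$$\rho(R)=\nu(r_1\sin\alpha+r_1\times r_2\cos\alpha).$$

**Corollary IV.2.** *Let $f$ be complete, let $\nu$ be analytic, and fix $0<\alpha<\pi/2$. Two moments determine $(f,\rho)$ if and only if at most two elements of $\mathsf{SO}(3)$ preserve $\nu$.*

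Both corollaries are proved in Appendix E.

## V. Outlook: provable algorithms at full resolution

For complete volumes and generic analytic viewing densities, the second moment of an ordinary dataset already contains the whole structure, apart from one binary choice. The results do not yet give an efficient way to extract it. The proofs use shells of arbitrarily high frequency, and the approximation bound in Appendix A decays only logarithmically. We claim no dependence of the sample size on the target accuracy. The model also omits shifts, contrast transfer functions and heterogeneity.

The main open problem is a stable algorithm at finite resolution. Two others are to remove analyticity from Theorem III.2 and to describe the exceptional densities in Theorem III.3.

## Appendix A. Proof of Proposition II.2

By the Cameron–Martin theorem we may take $\mu=0$. Put $z_k(u)=k\,\widehat{\chi\zeta}(ku)$. The radial function $\hat\psi$ has isolated zeros in $k$, and $z_k$ is continuous in $k$. Hence every $z_k$ lies in the closed complex span of the shells.

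Let $c=\widehat{\chi^2}$, a Schwartz function. Then

$$\mathbb E\,z_k(u)\overline{z_{k'}(v)}=kk'c(ku-k'v),\qquad \overline{z_k(v)}=z_k(-v).$$

For $k,k'\ge1$, set $q=\sqrt{kk'}$ and $\theta=(1+|k-k'|)^{-1}$. Since $|ku-k'v|^2=(k-k')^2+q^2|u-v|^2$,

$$
\big|\mathbb E\,z_k(u)\overline{z_{k'}(v)}\big|\le C\theta q^2(1+q|u-v|)^{-3}. \tag{A.1}
$$

For uniform $v$, the distance $s=|u-v|$ has density $s/2$ on $[0,2]$. So the right side of (A.1) has integral at most $C\theta$ in $v$, and integral at most $C\theta q$ against $|u-v|^{-1}$.

Fix $h\in\mathcal P$ and define

$$a_k=\int z_kh,\qquad G_N=\frac1{\log N}\int_1^N\overline{a_k}\,z_k\,\frac{dk}k .$$

The function $G_N$ lies in the closed complex span of the shells. Rescaling near $u$ and using (A.1), we have, boundedly as $k\to\infty$,

$$\mathbb E\,\overline{a_k}z_k(u)=k^2\!\int c(k(u-v))h(v)\,dv\longrightarrow\frac{h(u)}{4\pi}\int_{u^\perp}c=p(u)h(u),$$

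where $p(u)=\pi\int_{\mathbb R}\chi(tu)^2dt$ is continuous and positive. Thus $\mathbb EG_N\to ph$ in $L^2$, and hence in $\mathcal H$.

By Wick's formula, the covariance of $\overline{a_k}z_k(u)$ and $\overline{a_{k'}}z_{k'}(v)$ is

$$\mathbb E[\overline{a_k}a_{k'}]\;\mathbb E[z_k(u)\overline{z_{k'}(v)}]+\mathbb E[\overline{a_k}\,\overline{z_{k'}(v)}]\;\mathbb E[z_k(u)a_{k'}].$$

Every factor that contains $a_k$ or $a_{k'}$ is $O(\theta)$. Integrating against $|u-v|^{-1}$ therefore gives $O(\theta^2q)$. By (II.1),

$$\mathbb E\|G_N-\mathbb EG_N\|_-^2\le\frac C{\log^2N}\int_1^N\!\!\int_1^N\frac{\theta^2}{\sqrt{kk'}}\,dk\,dk'\le\frac{2C}{\log N},$$

where we used $2/\sqrt{kk'}\le1/k+1/k'$.

So $G_N\to ph$ in probability. Taking real parts, $ph$ almost surely lies in the closed real span of the shells. This holds simultaneously for a countable basis of $\mathcal P$, and $p\mathcal P$ is dense in $\mathcal H$. ∎

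## Appendix B. Proof of Lemma II.3

For $m\in\mathbb Z$, let

$$T_mg(R)=\frac1{2\pi}\int_0^{2\pi}g(u_\varphi)e^{-im\varphi}d\varphi.$$

By the Funk–Hecke formula, $\int g(u_\varphi)g(u_{\varphi+\delta})\,dR=\sum_lP_l(\cos\delta)\|g_l\|_2^2$ for real $g$. The Legendre polynomials satisfy

$$P_l(\cos\delta)=\sum_{j=0}^lb_jb_{l-j}e^{i(l-2j)\delta},\qquad b_j=4^{-j}\binom{2j}j\asymp(j+1)^{-1/2}.$$

Therefore

$$
\int|T_mg|^2dR=\sum_{l\ge|m|,\ l\equiv m\ (2)}c_{l,m}\|g_l\|_2^2,\qquad c_{l,m}=b_{\frac{l-m}2}b_{\frac{l+m}2}\asymp_m\frac1{2l+1}. \tag{B.1}
$$

Each $T_m$ is thus bounded from $\mathcal H$ to $L^2$. Moreover, for any density,

$$
\mathbb E_\rho\big(|T_0g|^2+|T_1g|^2\big)\asymp\|g\|_-^2. \tag{B.2}
$$

Let $g$ be a finite linear combination of shells of $f$, and let $g'$ be the same combination for $f'$. By the Fourier slice theorem, $T_mg(R)$ and $T_mg'(R)$ are the values of one bounded linear functional at $\Pi_Rf$ and $\Pi_Rf'$. Equality of second moments and (B.2) give $\|g'\|_-\asymp\|g\|_-$. By completeness, $g\mapsto g'$ extends to a bounded injective operator $U$ on $\mathcal H$. By continuity,

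$$
\mathbb E_{\rho'}\prod_{i=1}^jT_{m_i}Ug_i=\mathbb E_\rho\prod_{i=1}^jT_{m_i}g_i \tag{B.3}
$$

for $j\le2$ and all $g_i\in\mathcal H$.

Let $m\in\{0,1\}$ have parity opposite to $l$. By (B.1), $g\in\mathcal P_l$ if and only if $T_{l+2}g=T_mg=0$. By (B.3), $U$ preserves these conditions. Hence $U\mathcal P_l\subset\mathcal P_l$, with equality because $U$ is injective.

If $d=3$, then (B.3) holds with $j=3$ for combinations of shells. Whenever two of the $g_i$ and their images $Ug_i$ are bounded functions, both sides are continuous on $\mathcal H$ in the third. We may therefore replace the three arguments by polynomials, one at a time. For a polynomial, $g(u_\varphi)=\sum_mT_mg\,e^{im\varphi}$ is a finite sum, so (II.2) follows.

Finally, suppose $U$ is multiplicative. The images of the coordinates $x_1,x_2,x_3$ are linear forms whose squares sum to one. Hence $Ug=g\circ Q$ on $\mathcal P$ for some $Q\in\mathsf O(3)$, and by continuity on $\mathcal H$. Applied to the shells, this gives $f'=f\circ Q$. Equation (II.2) at the angles $0,\pi/2$ shows that $QR$ has density $\rho$ when $R$ has density $\rho'$. Thus $\rho'=\rho\circ Q$. ∎

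## Appendix C. Proof of Theorem III.2

The mean image is circularly symmetric exactly when $\mathbb E_\rho T_mg=0$ for all shells $g$ and all $m\ne0$. By completeness, this is equivalent to the same statement for all polynomials $g$. So condition 1 fails if and only if $w_\varphi=w$ for all $\varphi$.

### A. Necessity

Suppose condition 1 fails. Then $w=w_\pi$ is even. The function $F(k)=\int\hat f(ku)w(u)\,du$ is even, entire, real on $\mathbb R$, and $O(e^{|\operatorname{Im}k|})$. Also $F(|\xi|)\in L^2(\mathbb R^3)$, by the Cauchy–Schwarz inequality. On $\mathbb C^3$ we have $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. The Paley–Wiener theorem now shows that $f_0$ in (III.1) is a volume. Put $\bar f=f_0$. Then $\Pi_R\bar f=M_1$ for all $R$.

Suppose instead that condition 2 fails. Let $\bar f$ be the Haar average of $f\circ Q$ over $Q\in\operatorname{Sym}\rho$. Then $\Pi_R\bar f$ is the conditional expectation of $\Pi_Rf$ given the orbit of $R$ under this group.

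In both cases $\Pi_R(f-\bar f)$ has mean zero and is uncorrelated with $\Pi_R\bar f$. So $(2\bar f-f,\rho)$ has the same two moments as $(f,\rho)$.

Each shell of $\bar f$ is obtained from the corresponding shell $g$ of $f$ as $u\mapsto\int g\,d\mu_u$. Here $\mu_u$ is either $w(v)\,dv$ or the uniform measure on the orbit of $u$. Both operations are continuous on $\mathcal H$; the first equals $\mathbb E_\rho T_0g$. If $2\bar f-f=f\circ Q$, completeness gives $2\mu_u=\delta_u+\delta_{Qu}$ for every $u$. This is impossible, since some $\mu_u$ has at least three points in its support.

### B. Sufficiency: an algebra of multipliers

Assume both conditions, and take $U$ from Lemma II.3. Define bounded operators on $L^2(w)$ by

$$\langle g,K_{\varphi,\psi}h\rangle_w=\mathbb E_\rho\,g(u_\varphi)h(u_\psi).$$

By (II.2), $UK_{\varphi,\psi}U^{-1}=K'_{\varphi,\psi}$.

Write $\mathsf M_a$ for multiplication by $a$. Let $\mathcal C$ be the set of $a\in L^\infty(S^2)$ for which $U\mathsf M_aU^{-1}$ is a multiplication operator. This is an algebra, closed under bounded almost-everywhere limits, and hence under composition with continuous functions. Since $U1=1$,

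$$U(ag)=Ua\,Ug\qquad(a\in\mathcal C). \tag{C.1}$$

Let $\mathcal A$ consist of the real-analytic functions in $\mathcal C$. For unit vectors $u\perp t$, let $R_\varphi(u,t)$ be the frame with $u_\varphi=u$ and $u_{\varphi+\pi/2}=t$.

**Lemma C.1.** *For $j\ge0$, $a_1,\dots,a_j\in\mathcal A$ and any $\varphi$, the function*

$$
b(u)=\frac1{w(u)}\int_{t\perp u}\prod_{i=1}^j\big(\nabla a_i(u)\cdot t\big)\,\rho(R_\varphi(u,t))\,dt \tag{C.2}
$$

*belongs to $\mathcal A$. Moreover, $\nabla a_1\cdot\nabla a_2\in\mathcal A$ for all $a_1,a_2\in\mathcal A$.*

*Proof.* The function $b$ is analytic. Let $C_\epsilon$ be $\epsilon^{-j}$ times the iterated commutator of $K_{\varphi,\varphi+\epsilon}$ with $\mathsf M_{a_1},\dots,\mathsf M_{a_j}$. Then

$$\langle g,C_\epsilon h\rangle_w=\mathbb E_\rho\Big[g(u_\varphi)h(u_{\varphi+\epsilon})\prod_i\frac{a_i(u_{\varphi+\epsilon})-a_i(u_\varphi)}\epsilon\Big].$$

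These operators are uniformly bounded and converge weakly to $\mathsf M_b$ as $\epsilon\to0$.

The operator $UC_\epsilon U^{-1}$ is given by the same formula with $\rho'$ and $Ua_i$. Its form vanishes on functions whose supports are more than $\epsilon$ apart. Hence the form of $U\mathsf M_bU^{-1}$ vanishes on functions with disjoint compact supports. By inner regularity, this operator commutes with multiplication by every indicator function. It is therefore a multiplication operator, and $b\in\mathcal A$.

Now take $j$ even and all $a_i=a$. Since $\rho$ is bounded above and below, $b^{2/j}\to|\nabla a|^2$ boundedly as $j\to\infty$. So $|\nabla a|^2\in\mathcal A$, and polarization finishes the proof. ∎

The case $j=0$ gives $w_\varphi/w\in\mathcal A$. By condition 1, $\mathcal A$ contains a nonconstant function.

Let $\Gamma$ be the group of $\gamma\in\mathsf O(3)$ that fix every element of $\mathcal A$. For $\gamma\in\Gamma$, the identity $b(\gamma u)=b(u)$ reads

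$$
\int_{t\perp u}\prod_i\big(\nabla a_i(u)\cdot t\big)\left[\frac{\rho(\gamma R_\varphi(u,t))}{w(\gamma u)}-\frac{\rho(R_\varphi(u,t))}{w(u)}\right]dt=0. \tag{C.3}
$$

### C. Sufficiency: the algebra has two independent gradients

Suppose, for a contradiction, that the gradients of all elements of $\mathcal A$ are everywhere parallel. Fix a nonconstant $a\in\mathcal A$. We first show that $a$ is axially symmetric, by the usual focal-point argument for such functions (compare [17]).

Near a regular point, $|\nabla a|$ is a function of $a$, by Lemma C.1. So the gradient lines are geodesics. Let $c(s)$ be a unit-speed level arc, with normal $N(s)$ and geodesic curvature $k_g(s)$. Put $x(s,r)=c(s)\cos r+N(s)\sin r$ and $h(r)=a(x(0,r))$. Then

$$\nabla a(x(s,r))=h'(r)\,\partial_rx(s,r)$$

for small $r$, and for all $r$ by analyticity.

Differentiate in $s$ and evaluate at $r=\operatorname{arccot}k_g(s)$. There $\partial_sx=0$ and $\partial_s\partial_rx\neq0$, so $h'(r)=0$. The zeros of $h'$ are isolated, so $k_g$ is constant. The nearby level arcs are therefore circles about an axis $e$. By analyticity, $a$ is invariant under all rotations about $e$. So is every element of $\mathcal A$, since its gradient is parallel to $\nabla a$.

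Let $\gamma$ be such a rotation, and let $S_u$ be the reflection in the plane spanned by $e$ and $u$. Where $\nabla a(u)\neq0$, the powers of $\nabla a(u)\cdot t$ span all polynomials on the circle $t\perp u$ that are even under $S_u$. By (C.3) and continuity,

$$
\frac{\rho(\gamma R)+\rho(\gamma S_uR)}{w(\gamma u)}=\frac{\rho(R)+\rho(S_uR)}{w(u)} \tag{C.4}
$$

for every unit vector $u\ne\pm e$ in the plane of $R$.

If this plane contains $e$, then $S_uR=R$. Letting $u\to e$ gives $\rho(\gamma R)=\rho(R)$, and then (C.4) gives $w(\gamma u)=w(u)$. Every $u$ lies in such a plane, so $w\circ\gamma=w$.

If the plane does not contain $e$, then $S_u$ ranges over all reflections that fix $e$. Their uniform measure is invariant under multiplication by $\gamma$. Cancelling $w$ in (C.4) and averaging over these reflections again gives $\rho(\gamma R)=\rho(R)$.

Thus $\operatorname{Sym}\rho$ is infinite, contrary to condition 2.

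### D. Sufficiency: multiplicativity

Choose $a_1,a_2\in\mathcal A$ such that $\Delta=\det(\nabla a_i\cdot\nabla a_j)$ is not identically zero. Then $\Delta\in\mathcal A$, and $\Delta>0$ almost everywhere.

Where $\Delta(u)>0$, the products in (C.3) span all polynomials in $t$. So the bracket in (C.3) vanishes there, and everywhere by continuity. That is, $\rho(\gamma R)/\rho(R)=w(\gamma u)/w(u)$ for all unit $u$ in the plane of $R$. Any two unit vectors lie in a common plane, so this ratio is constant, and it equals one. Hence $\Gamma\subset\operatorname{Sym}\rho$ and $|\Gamma|\le2$.

Suppose that $\Delta(u)>0$ and that every element of $\mathcal A$ takes the same value at $u$ and $v$. Then $(a_1,a_2)$ is a coordinate system near both points. The coordinate derivatives are

$$\partial_ic=\sum_jG^{ij}\,\nabla a_j\cdot\nabla c,$$

where $(G^{ij})$ is the inverse of $(\nabla a_i\cdot\nabla a_j)$. They preserve the algebra $\mathcal A[1/\Delta]$. So each $c\in\mathcal A$ has the same Taylor series at $u$ and at $v$.

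The map that matches the two coordinate systems therefore preserves every element of $\mathcal A$, including $\nabla a_i\cdot\nabla a_j$. It is a local isometry, and so it is the restriction of some $\gamma\in\mathsf O(3)$. By analyticity, $\gamma\in\Gamma$. Thus $v\in\Gamma u$.

Let $g$ be a $\Gamma$-invariant polynomial. We have just shown that $g\Delta$ is constant on the joint level sets of $\mathcal A$. By the Stone–Weierstrass theorem, $g\Delta\in\mathcal C$. Letting $\epsilon\to0$ in $g\Delta/(\Delta+\epsilon)$ gives $g\in\mathcal C$. If $\Gamma$ is trivial, (C.1) shows that $U$ is multiplicative.

Otherwise $\Gamma=\{1,\gamma\}$. Choose coordinates in which $\gamma$ is diagonal, call $x_i$ *odd* if $\gamma$ reverses it, and put $\ell_i=Ux_i$. The invariant polynomials and the odd coordinates generate $\mathcal P$. By (C.1), it suffices to show that the quadratic form $q_{ij}=U(x_ix_j)$ equals $\ell_i\ell_j$ when $x_i,x_j$ are odd. By (II.2),

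$$\int q_{ii}\,w'=\int x_i^2\,w=\int\ell_i^2\,w'. \tag{C.5}$$

*At least two coordinates are odd.* For distinct odd $x_i,x_j$, (C.1) gives $q_{ii}\ell_j=q_{ij}\ell_i$ and $q_{jj}\ell_i=q_{ij}\ell_j$. These are identities of homogeneous polynomials, and $\ell_i,\ell_j$ are independent. So $(q_{ii},q_{ij},q_{jj})=c\,(\ell_i^2,\ell_i\ell_j,\ell_j^2)$ for a constant $c$. By (C.5), $c=1$.

*Only $x_3$ is odd.* On $\mathcal C$, the map $U$ preserves the supremum norm, which is the norm of the multiplication operator. So $\ell_1,\ell_2$ are orthonormal linear forms. Complete them to an orthonormal basis by a form $\ell$. Then $q_{33}=1-\ell_1^2-\ell_2^2=\ell^2$, and

$$\frac{\|(1-\ell^2)^j\ell_3\|_{w'}}{\|(1-\ell^2)^j\|_{w'}}=\frac{\|(1-x_3^2)^jx_3\|_w}{\|(1-x_3^2)^j\|_w}\longrightarrow0\qquad(j\to\infty).$$

Hence $\ell_3$ vanishes on the circle $\ell=0$, so $\ell_3=c\ell$. By (C.5), $c^2=1$.

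In all cases $U$ is multiplicative, and Lemma II.3 completes the proof. ∎

## Appendix D. Proof of Theorem III.3

Appendix C-A shows that the twin has the same two moments and is not equivalent to $f$. For the converse, let $(f',\rho')$ have the same two moments as $(f,\rho)$, and take $U$ from Lemma II.3.

Now $w_\varphi/w=1$, so the argument of Appendix C cannot start. Instead we recover the density from the principal symbols of differential operators, in the spirit of [14]. We then determine $U$ degree by degree.

### A. Three generic conditions

Identify frames with the unit tangent bundle $\Sigma$ of $S^2$, and tangent with cotangent vectors. Let $p(u,t)=\rho(u,t)/w(u)$, and define on $\Sigma$

$$A_k(u,\xi)=\int_{t\perp u}\cos\big(k\angle(\xi,t)\big)\,p(u,t)\,dt,\qquad k\ge1.$$

If $\partial_\theta$ generates the rotation of $\xi$ about $u$, then

$$\partial_\theta^2A_k=-k^2A_k. \tag{D.1}$$

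Let $N_l$ be the orthogonal complement of $\mathcal P_{l-2}$ in $\mathcal P_l$, with respect to $L^2(w)$. Let $B_m(g,h)=\mathbb E_\rho\,T_mg\,\overline{T_mh}$.

**Lemma D.1.** *For almost every density $\nu\in\mathcal E$, the following hold.*

- **(G1)** *At some point of $\Sigma$, the vectors of first and second partial derivatives of the $A_k$ span $\mathbb R^9$.*
- **(G2)** *For every $l\ge2$, the only orthogonal maps of $N_l$ that preserve all $B_m$ are $\pm I$.*
- **(G3)** *For every $l\ge1$, $B_l$ is nonzero on $N_l\times N_{l+2}$. Moreover, $g\mapsto B_1(g,\cdot)|_{N_3}$ is injective on $N_1$.*

*Proof.* Project a fixed orthonormal basis of $H_l$ onto $N_l$. In this basis, the Gram matrix $G$ and the matrices of the $B_m$ are analytic in $\nu$. Condition (G2) holds if only scalars commute with all $G^{-1}B_m$. This, (G1) and (G3) are countably many maximal-rank conditions on matrices analytic in $\nu$. The densities in $\mathcal E$ form a relatively open convex subset of a hyperplane. It thus suffices to verify each condition at one density. We use $\nu=1+\epsilon\eta$ with $\epsilon$ small.

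*(G1).* Here $w=1+O(\epsilon)$ in $C^2$, and

$$A_k(u,\xi)=\epsilon\operatorname{Re}T_k\eta(u\times\xi,-\xi)/w(u).$$

So it suffices to find $\eta$ for which the derivative vectors of the functions $\operatorname{Re}T_k\eta$ at the identity span $\mathbb R^9$. Let $L_k\subset\mathbb R^9$ be the space of derivative vectors of $\operatorname{Re}T_k\eta$ for $\eta\in H_k$. We claim that $L_j+L_k=\mathbb R^9$ whenever $3\le j<k$.

For $\eta\in H_k$, the value $\operatorname{Re}T_k\eta(R)$ is a fixed nonzero multiple of $\langle\eta,R\cdot(v_++v_-)\rangle$, where $v_\pm=(x_1\pm ix_2)^k$. A functional annihilating $L_k$ is therefore an operator

$$D=c_1J_-^2+c_2J_-J_3+c_3J_-+c_4J_3^2+c_5J_3+c_6J_-J_++c_7J_+J_3+c_8J_++c_9J_+^2$$

with $D(v_++v_-)=0$. Here $J_3$ and $J_\pm=J_1\pm iJ_2$ are the angular momentum operators.

For $k\ge3$, the weights in $Dv_+$ are positive and those in $Dv_-$ are negative, so both vanish. The equation $Dv_+=0$ gives $c_1=kc_2+c_3=kc_4+c_5=0$. Two values of $k$ force $c_1=\dots=c_5=0$. Then $Dv_-=0$ gives $c_6=c_8-kc_7=c_9=0$, and two values of $k$ force $D=0$. This proves the claim.

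Choose the components $\eta_{12},\eta_{11},\dots,\eta_3$ in this order. The choice of $\eta_k$ does not affect $T_j\eta$ for $j>k$. It can enlarge the span of the derivative vectors unless that span already contains $L_k$. A proper subspace contains at most one $L_k$. Hence the ten steps reach dimension nine.

*(G2).* We use the standard integral of three Wigner functions [16]. For $g\in H_l$, $h\in H_{l'}$ and $\eta\in H_j$,

$$
\int T_mg\,\overline{T_mh}\;\eta(r_1\times r_2)\,dR=\pm\sqrt{c_{l,m}c_{l',m}}\;\langle l\,m;j\,0\,|\,l'\,m\rangle\,\Lambda(g,\eta,h). \tag{D.2}
$$

Here $\Lambda$ is an invariant trilinear form independent of $m$, nonzero when $l,j,l'$ satisfy the triangle inequality. The sign is positive when $l=l'$. For $l=l'$ and $j=1,2$, the Clebsch–Gordan coefficient is proportional to $m$ and to $3m^2-l(l+1)$, respectively.

Take $\eta=x_3+x_1x_3$. At $\epsilon=0$, distinct spaces $H_l$ are orthogonal for $B_m$, so the motion of $N_l$ contributes only $O(\epsilon^2)$. For $|m|\le l$ with $m\equiv l$, the matrix of $B_m/c_{l,m}$ on $N_l$ is therefore

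$$I+\epsilon\Big[\alpha_l\,mJ_3+\beta_l\big(3m^2-l(l+1)\big)(J_1J_3+J_3J_1)\Big]+O(\epsilon^2),$$

with $\alpha_l,\beta_l\ne0$. Subtract the matrices for $m=-l$ and for $m=l-2$ from the one for $m=l$, and divide by $\epsilon$. For $l\ge2$, the two limits span $J_3$ and $J_1J_3+J_3J_1$.

The operator $J_3$ has simple spectrum. The entry of $J_1J_3+J_3J_1$ between the weights $j$ and $j+1$ is a nonzero multiple of $2j+1$, and so it is nonzero. Only scalars commute with both operators. Since $G\to I$, the rank condition holds for small $\epsilon\ne0$.

*(G3).* Take $\eta=x_1x_2x_3$. It is odd, so $w=1$ and $N_l=H_l$. The extremal coefficient $\langle l\,l;3\,0\,|\,l+2\;\,l\rangle$ is nonzero for $l\ge1$. The form $\Lambda(\cdot,\eta,\cdot)$ is nonzero because $H_3$ is irreducible. So (D.2) gives the first assertion.

For $l=1$, $\Lambda(g,\eta,h)$ is a nonzero multiple of $\langle J_g\eta,h\rangle$, where $J_g$ generates rotation about the vector that defines the linear form $g$. Since $\eta$ has no continuous symmetry, $J_g\eta\ne0$ for $g\neq0$. ∎

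From now on, assume (G1)–(G3).

### B. Recovering the density

By (II.2), the law of $(u_\varphi,u_{\varphi+\pi/2})$ under $\rho'$ does not depend on $\varphi$. So $\rho'$ is also in-plane uniform.

*Step 1: differential operators.* For $j\ge1$, define

$$D_jh(u)=\int_{t\perp u}\frac{d^j}{d\delta^j}\Big|_{\delta=0}h(u\cos\delta+t\sin\delta)\;p(u,t)\,dt.$$

Up to a power of $i$, its principal symbol is

$$s_j(u,\xi)=\int_{t\perp u}(\xi\cdot t)^jp(u,t)\,dt.$$

Differentiating (II.2) gives $D_j'U=UD_j$ on $\mathcal P$.

A function on $S^2$ is smooth exactly when its $L^2$ distance from the polynomials of degree at most $l$ decays faster than every power of $l$. It is analytic exactly when this distance decays exponentially [18]. The map $U$ is bounded on $L^2$ and preserves degrees. Hence it preserves analytic functions and is continuous on $C^\infty$.

The operator $D_j$ has analytic coefficients. So $D_j'$, whose coefficients are a priori only bounded, sends polynomials to analytic functions. Use two Cartesian coordinates as a local chart, and apply $D_j'$ to their monomials in order of increasing degree. This shows that its coefficients agree almost everywhere with analytic functions, and we use these versions. By continuity, $D_j'U=UD_j$ on $C^\infty$. Therefore $U$ also intertwines the commutators $[D_j,D_k]$, whose symbols are the Poisson brackets $\{s_j,s_k\}$.

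*Step 2: matching the symbols.* We claim that for every $z\in\Sigma$ there is $z'\in\Sigma$ with

$$s_j'(z')=s_j(z),\qquad\{s_j',s_k'\}(z')=\{s_j,s_k\}(z)\qquad\text{for all }j,k. \tag{D.3}$$

We use the following standard fact [15, Ch. 5]. Let $g_\hbar$ be a sequence on a compact manifold, with $\hbar\to0$ and $\|g_\hbar\|_2\asymp1$, such that $\hbar^2$ times the Laplacian of $g_\hbar$ is bounded in $L^2$. Then a subsequence has a nonzero semiclassical defect measure. If a semiclassical differential operator $P_\hbar$ satisfies $P_\hbar g_\hbar\to0$ in $L^2$, its principal symbol vanishes on the support of this measure.

Take normalized wave packets $g_\hbar$ of width $\sqrt\hbar$ concentrated at $z$. Let $D$ be any of the operators or commutators above, with order $o$ and symbol $s$. Then

$$\big((-i\hbar)^oD-s(z)\big)g_\hbar\to0\quad\text{in }L^2.$$

Applying $U$ gives the same relation for $D'$ and $Ug_\hbar$. Since $D_2'$ is elliptic, the fact applies to $Ug_\hbar$. Any point $z'$ in the support of the resulting measure satisfies (D.3).

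For both densities, $s_{2j}(u,\xi)^{1/2j}\to|\xi|$ as $j\to\infty$. Hence $z'\in\Sigma$, which proves the claim. On $\Sigma$, each $A_k$ is a fixed linear combination of $1,s_1,\dots,s_k$, with the coefficients of the Chebyshev polynomial. So also $A_k'(z')=A_k(z)$.

*Step 3: a canonical transformation.* Condition (G1) holds on an open set $O\subset\Sigma$. After shrinking $O$, three of the $A_k$ form a coordinate system $A$ on it. Let $A':\Sigma\to\mathbb R^3$ be the corresponding triple for $\rho'$.

By Sard's theorem, $A'$ has a regular value in $A(O)$. Over a small ball around this value, $A'$ has finitely many smooth inverse branches. For each $z$ over that ball, $z'$ lies on one of the branches. The set of $z$ for which a given branch satisfies (D.3) is closed, so one of these sets has interior. We obtain a diffeomorphism $\kappa$, defined on an open subset of $O$, such that (D.3) holds with $z'=\kappa(z)$. Extend $\kappa$ homogeneously to an open cone in $T^*S^2$. It preserves $|\xi|$ and still satisfies (D.3).

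The differentials $ds_j$ span the cotangent space at each point of this cone. Indeed, suppose they all annihilate $v+c\,\xi\cdot\partial_\xi$, with $v$ tangent to $\Sigma$. Then $v(\log s_j)=-cj$ for even $j$. In angular coordinates,

$$s_j(u,\theta)=\int\cos^j\vartheta\;p(u,\theta+\vartheta)\,d\vartheta,$$

with $p$ smooth and positive. So $v(\log s_j)$ is bounded uniformly in even $j$. Hence $c=0$, and then $v=0$ by (G1).

Thus $\kappa$ preserves the Poisson brackets of a coordinate system, so it is symplectic. Being homogeneous, it also preserves the form $\xi\cdot du$.

*Step 4: the transformation is a rigid motion.* Let $Z$ be the pullback of $\partial_\theta$ by $\kappa$. Applying (D.1) to both densities gives

$$(Z^2-\partial_\theta^2)A_k=0\qquad\text{for all }k.$$

This operator has order at most two and no constant term. By (G1) it vanishes, so $Z=\pm\partial_\theta$.

Locally, $\kappa$ therefore maps fibers to fibers, and we may write $\kappa(u,\xi)=(\tau(u),\xi')$. Preservation of $\xi\cdot du$ gives $\xi=d\tau^{\mathsf T}\xi'$. Since $|\xi|=|\xi'|$ on an open cone, $\tau$ is a local isometry. It is the restriction of some $Q\in\mathsf O(3)$.

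It follows that $s_j'(Qu,Q\xi)=s_j(u,\xi)$ on an open set, and everywhere by analyticity. The $s_j$ are the moments of $p(u,\cdot)$, so $p'(Qu,Qt)=p(u,t)$ almost everywhere. Equivalently,

$$\frac{\rho'(QR)}{\rho(R)}=b(r_1),\qquad b=\frac{w'\circ Q}{w}.$$

The left side is invariant under in-plane rotations. Thus $T_mb=0$ for $m\ne0$, and $b$ is constant by (B.1). Hence $\rho'\circ Q=\rho$.

### C. Recovering the volume

Replace $(f',\rho')$ by an equivalent pair with $\rho'=\rho$, and let $U$ be the corresponding operator. It is orthogonal on $L^2(w)$, and it preserves each $N_l$ and each $B_m$.

By (G2), $U=\epsilon_lI$ on $N_l$ for $l\ge2$, with $\epsilon_l=\pm1$. By (G3), $\epsilon_l=\epsilon_{l+2}$. For $g\in N_1$ and $h\in N_3$ we have $B_1(\epsilon_3Ug-g,h)=0$, so (G3) also gives $U=\epsilon_3I$ on $N_1$. Finally, $U1=1$.

The four choices of $(\epsilon_2,\epsilon_3)$ give the identity, the antipodal map, the map $g\mapsto2\int gw-g$, and the composition of the last two. All are continuous on $\mathcal H$, so we may apply them to the shells. Thus $f'$ is $f$, $f(-\,\cdot)$, $f^\dagger$ or $f^\dagger(-\,\cdot)$. Since $\rho(-R)=\rho(R)$, the theorem follows. ∎

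## Appendix E. Proofs of Corollaries IV.1 and IV.2

### A. Upper bounds

Fix an orthonormal basis of $L^2$ of the disk, and let $y[a]$, $a\ge1$, be the coordinates of an image. The entries of $M_1,M_2,M_3$ are estimated without bias by the sample averages of

$$y[a],\qquad y[a]y[b]-\sigma^2\delta_{ab},\qquad y[a]y[b]y[c]-\sigma^2\big(\delta_{ab}y[c]+\delta_{ac}y[b]+\delta_{bc}y[a]\big).$$

Use the norm

$$\|M\|^2=\sum_{j\le d}\ \sum_{a_1,\dots,a_j}2^{-(a_1+\dots+a_j)}M_j[a_1,\dots,a_j]^2.$$

In this norm the empirical moments have mean squared error $O(\sigma^{2d}/n)$. The estimator is any measurable choice of a pair in $\Theta$ whose moments are within $1/n$ of the best fit. Its moments converge in probability to the true ones when $n/\sigma^{2d}\to\infty$.

With the weak-$*$ topology on densities, $\Theta$ is compact and the moment map is continuous. Hence the estimator approaches the set of pairs that have the true moments. Theorems III.1–III.3 describe this set, which proves parts 1 and 2 of Corollary IV.1.

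### B. Lower bounds

We follow the expansion used in [10], [11]. Suppose that the clean images $X,X'$ of two pairs have equal moments up to order $d-1\ge1$. Subtract their common mean. The likelihood ratio of one observation against pure noise is

$$L=\mathbb E_X\exp\big(\langle X,W\rangle/\sigma-\|X\|^2/2\sigma^2\big).$$

Since $X$ is bounded and centered, Jensen's inequality bounds $L$ below by a positive constant. Also,

$$\mathbb E_W(L-L')^2=\sum_{j\ge d}\frac{\|\mathbb EX^{\otimes j}-\mathbb EX'^{\otimes j}\|^2}{j!\,\sigma^{2j}}=O(\sigma^{-2d}).$$

So the $\chi^2$ divergence between the two samples is at most $\exp(Cn\sigma^{-2d})-1$. When this stays bounded, events of vanishing probability under the first law have vanishing probability under the second. No estimator is then consistent at two volumes in different orbits.

For $d=3$, use the volume from Appendix C-A. For $d=2$, choose $e\ne0$ orthogonal to $\mathbb Er_1$ and $\mathbb Er_2$, and let $h(x)=e\cdot x$ on the unit ball. The mean image of $h$ is zero. Take $f'=f+th$, with $t$ chosen so that $\|f'\|_2\ne\|f\|_2$. This proves part 3. ∎

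### C. The tilted specimen

Given $u_\varphi=u$, under the uniform measure on frames, the ice normal is uniform on the circle $\{v:v\cdot u=\sin\alpha\cos\varphi\}$. By the Funk–Hecke formula,

$$w_\varphi=\sum_lP_l(\sin\alpha\cos\varphi)\,\nu_l.$$

So condition 1 of Theorem III.2 holds exactly when $\nu$ is nonconstant.

A rotation preserves $\rho$ exactly when it preserves $\nu$. Suppose that some $Q$ of determinant $-1$ preserves $\rho$. Then

$$\nu\big(Q(r_1\sin\alpha-r_1\times r_2\cos\alpha)\big)=\nu(r_1\sin\alpha+r_1\times r_2\cos\alpha)$$

for all frames. Hence $\nu$ is constant on every circle of angular radius $\pi-2\alpha$. Any two nearby points lie on such a circle, so $\nu$ is constant.

Thus, for nonconstant $\nu$, the group $\operatorname{Sym}\rho$ is the rotation group of $\nu$. Corollary IV.2 now follows from Theorem III.2. ∎
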